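\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{stassumption}[assumption]{Standing Assumption}

\newcommand{\bR}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\ca}[1]{\mathcal{#1}}
\newcommand{\1}{\boldsymbol 1}
\newcommand{\col}{\mathrm{col}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\QEDopen}{\hfill$\square$}
\newcommand{\QED}{\hfill$\blacksquare$}

\begin{document}
\begin{frontmatter}

\title{Asynchronous distributed generalized Nash equilibrium seeking with node variables under link-dependent delays and lossy communication}
\author{Claude}
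\date{Autonomous unpublished manuscript}

\begin{abstract}
We study AD-GENO, the asynchronous algorithm of Cenedese, Belgioioso, Grammatico and Cao for the variational generalized Nash equilibrium (GNE) of a strongly monotone game. Its existing analysis needs bounded delays and an outdated state that is the same for every agent. Our main result is almost sure convergence, with constant step sizes, when every link has its own delay. The delays may be chosen adversarially and may be unbounded: only a bound $\bar\varphi$ on the conditional mean of the time needed to refresh all the links is required. The result covers the edge version of the algorithm and a broadcast version with one auxiliary variable per node, both of which tolerate unacknowledged packet losses and switching links. These two extensions were left open. The relaxation step can be of order $1/\bar\varphi$, uniformly over the convex constraint sets, and this order is optimal. We also show that the relaxation range originally stated for AD-GENO is not valid, already for two agents and unit delays.
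\end{abstract}

\end{frontmatter}

\section{Introduction}
\subsection{Motivation and literature overview}
Selfish agents that share a limited resource, such as the capacity of a market or of a power line, play a game with coupling constraints. If the game is strongly monotone, its variational generalized Nash equilibrium (v-GNE) can be computed by a distributed primal--dual iteration, in which neighbors agree on the price of the resource~\cite{yp-sync}. In a real network, however, the agents work at different rates, and each link delays or drops messages in its own way.

Yi and Pavel~\cite{yp-async} gave an asynchronous algorithm for equality constraints, with an auxiliary variable on every edge. Cenedese et al.~\cite{cbgc} treated inequality constraints, first with edge variables (AD-GEED) and then with node variables only (AD-GENO). Their main theorem~\cite[Th.~4]{cbgc} states that AD-GENO converges almost surely under random activations and bounded delays. They leave lossy communication and time-varying networks as open problems. Li et al.~\cite{li} later developed another edge-based method, again for bounded delays.

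These analyses follow the ARock framework~\cite{arock}, in which the outdated state used in an update must not depend on which agent performs that update. The extension of ARock to unbounded delays~\cite{hy} keeps this hypothesis, while the sharper bounds of~\cite{fj} concern pseudo-contractive operators. The hypothesis fails as soon as a message reaches one neighbor and not another. It fails even when each agent merely knows its own current variables, as it does in~\cite{cbgc}.

In cooperative optimization, where a common objective can serve as a Lyapunov function, agent-dependent delays are well understood~\cite{bt,shy,tss,bag}. Packet losses are handled in~\cite{tss} and, by an edge-based ADMM, in~\cite{bcst}. A game has no common objective. The asynchronous splitting method of~\cite{ce} does not need one, but it has a coordination step that involves all the blocks. For games, unreliable links are considered for different algorithms in~\cite{zf}, and time-varying networks in~\cite{bng} for aggregative games with vanishing relaxation steps.

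In this paper, we prove that the iteration of~\cite{cbgc} converges with constant steps without the ARock hypothesis, and without bounded delays. To the best of our knowledge, this is the first such result for a forward--backward GNE seeking algorithm. Our contributions are the following.
\begin{itemize}
\item AD-GEED and AD-GENO converge almost surely under arbitrary link-dependent delays whose refresh time has conditional mean at most $\bar\varphi$. The mean square error, averaged over $T$ iterations, is $\ca O(\bar\varphi/T)$. No polyhedrality, rank condition or error bound is assumed.
\item The same theorem applies to a broadcast algorithm with one auxiliary variable per node. This algorithm tolerates packet losses and switching links with no acknowledgments, counters or clocks, which addresses both open problems of~\cite{cbgc}.
\item The order $1/\bar\varphi$ of our relaxation step is optimal. Moreover, no range of the form stated in~\cite[Th.~3,~4]{cbgc} is valid, so our theorem also corrects those statements.
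\end{itemize}

\subsection{Organization of the paper}
Sections~\ref{sec:notation} and~\ref{sec:problem} fix the notation and the game. Section~\ref{sec:alg} contains the algorithm, the delay model and the main result. Section~\ref{sec:limits} gives the two negative results, and Section~\ref{sec:conclusion} concludes. All the proofs are in the appendices.

\section{Notation}\label{sec:notation}
\subsection{Basic notation}
For vectors, inequalities and the absolute value $|\cdot|$ are taken entrywise, and $\|\cdot\|$ is the Euclidean norm. We write $\col(\cdot)$ for stacking, $\diag(\cdot)$ for a block-diagonal matrix, $G^\dagger$ for the pseudo-inverse of $G$ and $\1$ for the vector of ones. A matrix $K$ indexed by agents or edges acts on stacked vectors with blocks in $\bR^m$ as $K\otimes I_m$, and $(Kv)_l$ is the $l$-th block of the result.

\subsection{Operator-theoretic notation}
For a closed convex set $\ca C$, $\proj_{\ca C}$ is the projection and $\mathrm N_{\ca C}$ the normal cone. The mapping $\mathrm N_{\ca C}$ is monotone, and $y=\proj_{\ca C}(v)$ if and only if $v-y\in\mathrm N_{\ca C}(y)$. A mapping $F$ is $\alpha$-strongly monotone if $\ip{F(x)-F(y)}{x-y}\ge\alpha\|x-y\|^2$ for all $x,y$ in its domain.

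\section{Problem Formulation}\label{sec:problem}
\subsection{Mathematical formulation}
The setting is that of~\cite{cbgc}. Agent $i\in\ca N=\{1,\dots,N\}$, $N\ge2$, chooses $x_i\in\Omega_i\subset\bR^{n_i}$ to minimize $f_i(x_i,x_{-i})$, subject to the shared constraint
\[
Ax\coloneqq\textstyle\sum_iA_ix_i\le\sum_ib_i\eqqcolon b\in\bR^m .
\]
Let $\Omega=\prod_i\Omega_i$ and $\Lambda=\diag((A_i)_i)$. The pseudo-gradient is $F=\col((F_i)_i)$, with $F_i=\nabla_{x_i}f_i$.

\begin{stassumption}[Game]\label{ass:game}
Each $\Omega_i$ is nonempty, compact and convex, and $Ax\le b$ holds at some point of the relative interior of $\Omega$. Each $f_i$ is convex and continuously differentiable in $x_i$. On $\Omega$, the mapping $F$ is $\alpha$-strongly monotone and $\ell$-Lipschitz continuous, with $0<\alpha\le\ell$. \QEDopen
\end{stassumption}

The agents are the nodes of a connected undirected graph $\ca G$ with $E$ edges. The cost $f_i$ depends only on $x_i$ and on the strategies of the neighbors $j\in\ca N_i$. We orient the edges arbitrarily, and denote the incidence matrix by $V\in\bR^{E\times N}$ and the Laplacian by $L=V^\top V$. As in~\cite{cbgc}, we set
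\[
\chi\coloneqq\min\{\alpha/\ell^2,\ 1/\lambda_{\max}(L)\},\qquad\text{so that}\quad \chi\le\min\{1/\alpha,\ 1/2\}.
\]

\subsection{Generalized Nash Equilibrium}
A v-GNE is a feasible $x^*$ such that $\ip{F(x^*)}{x-x^*}\ge0$ for all feasible $x$. At such a point no agent has a profitable feasible deviation~\cite{ffp}. Under Standing Assumption~\ref{ass:game} the v-GNE exists and is unique~\cite[Th.~2.3.3]{fp}, and there is a multiplier $\lambda^*\in\bR^m_{\ge0}$, not necessarily unique, with
\begin{equation}\label{eq:kkt}
-F_i(x^*)-A_i^\top\lambda^*\in\mathrm N_{\Omega_i}(x_i^*)\quad\forall i\in\ca N,\qquad \ip{\lambda^*}{b-Ax^*}=0 .
\end{equation}

\section{Asynchronous Distributed Algorithm over Unreliable Links}\label{sec:alg}
\subsection{Algorithm design}
We describe edge and node variables in one notation. Let $K$ be a matrix with $N$ columns such that
\begin{equation}\label{eq:K}
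\ker K=\mathrm{span}(\1),\qquad K^\top K\preceq L .
\end{equation}
Each row $l$ has an owner $o(l)\in\ca N$, is supported on $\ca N_{o(l)}\cup\{o(l)\}$, and carries an auxiliary variable $\sigma_l\in\bR^m$. Agent $i$ controls the block $\varpi_i=\col(x_i,(\sigma_l)_{o(l)=i},\lambda_i)$, where $\lambda_i\in\bR^m$ is its multiplier. At iteration $k$, its view $\hat\varpi^i=(\hat x^i,\hat\sigma^i,\hat\lambda^i)$ of the collective state is
\begin{equation}\label{eq:view}
\hat\varpi^i_j(k)=\varpi_j\big(k-\varphi_{ij}(k)\big),\qquad j\in\ca N .
\end{equation}
We set $\varphi_{ij}=0$ for $j\notin\ca N_i$. In particular, each agent knows its own current block; the blocks of non-neighbors are never used. The update rule is given in Algorithm~\ref{alg}.

\begin{algorithm}[t]
\DontPrintSemicolon
\textbf{Input:} $x(0)\in\Omega$, $\lambda(0)\ge0$, any $\sigma(0)$; steps $\tau_i,\varepsilon_i,\delta>0$ and $\rho,\eta\in(0,1]$.\;
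\textbf{Iteration $k$:} every agent $i$ in the active set $\ca I_k$ performs the steps below; the others keep their blocks.\;
\textbf{Reading:} form $\hat\varpi^i$ from the own block and the last message received from each neighbor.\;
\textbf{Update:}\;
\quad$\tilde x_i=\proj_{\Omega_i}\big(x_i-\tau_i(F_i(\hat x^i)+A_i^\top\lambda_i)\big)$\;
\quad$\tilde\sigma_l=\sigma_l+\delta\rho\,(K\hat\lambda^i)_l$ \quad for all $l$ with $o(l)=i$\;
\quad$\tilde\lambda_i=\proj_{\bR^m_{\ge0}}\Big(\lambda_i+\varepsilon_i\big(A_i(2\tilde x_i-x_i)-b_i-\rho(K^\top\hat\sigma^i)_i-(1+2\delta\rho^2)(L\hat\lambda^i)_i\big)\Big)$\;
\quad$\varpi_i(k+1)=\varpi_i+\eta(\tilde\varpi_i-\varpi_i)$\;
\textbf{Writing:} send $\varpi_i(k+1)$ to the neighbors; each copy may be delayed or lost.\;
\caption{Asynchronous GNE seeking with coupling matrix $K$}\label{alg}
\end{algorithm}

Three instances are of interest.
\begin{enumerate}[(a)]
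\item \emph{AD-GEED}~\cite[Alg.~2]{cbgc} is the case $K=V$, with each edge owned by its source node.
\item \emph{AD-GENO} is the implementation of (a) in which agent $i$ stores only the aggregate $(V^\top\hat\sigma^i)_i$, see~\cite[App.~C]{cbgc}. The neighbors send the increments of the edge variables, and these are summed in a single accumulator. If each link delivers all its messages in order, with whatever delay, the sequence $(x(k),\lambda(k))$ is that of (a).
\item \emph{Broadcast AD-GENO} is our name for the case $K=L/\sqrt{\lambda_{\max}(L)}$, $o(i)=i$. Each agent has one auxiliary variable and sends the same message $(x_i,\sigma_i,\lambda_i)$ to all its neighbors. Coupling the auxiliary variables through the Laplacian goes back to the synchronous schemes of~\cite{we,yp-sync}.
\end{enumerate}
In (a) and (c) the messages carry states, so a lost message only makes the view of the receiver older. In (b) a lost increment has to be sent again.

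\subsection{Activations and delays}
Let $(\ca F_k)_{k\ge0}$ be a filtration, where $\ca F_k$ describes the history before the activation at iteration $k$.

\begin{assumption}[Activations]\label{ass:act}
The set $\ca I_k$ is $\ca F_{k+1}$-measurable, and $\bP[i\in\ca I_k\mid\ca F_k]=p_i>0$ for all $i$ and $k$. \QEDopen
\end{assumption}

This includes the model of~\cite{cbgc}, in which one agent is drawn independently at every iteration.

\begin{assumption}[Bounded mean refresh time]\label{ass:delay}
The delays $\varphi_{ij}(k)$ are $\ca F_k$-measurable. There are $\ca F_k$-measurable integers $\pi(k)$, nondecreasing in $k$, with $0\le\pi(k)\le k-\varphi_{ij}(k)\le k$ for all $i,j$, and a constant $\bar\varphi\ge1$ such that
\[
d_t\coloneqq\#\{k>t:\ \pi(k)\le t\}\qquad\text{satisfies}\qquad\bE[d_t\mid\ca F_{t+1}]\le\bar\varphi\quad\text{for all }t\ge0. \tag*{$\square$}
\]
\end{assumption}

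Thus, $d_t$ bounds the number of later iterations at which some view misses an update made up to time $t$. The delays need be neither independent nor stationary, and they may be chosen as a function of the whole past.

\begin{example}[Bounded delays]
If $\varphi_{ij}(k)\le\bar\varphi$ for an integer $\bar\varphi\ge1$, take $\pi(k)=\max\{k-\bar\varphi,0\}$, for which $d_t=\bar\varphi$. This contains the delay model of~\cite{cbgc}. \QEDopen
\end{example}

\begin{example}[Packet losses and switching links]\label{ex:loss}
Suppose that the links preserve the order of the messages they deliver. Suppose also that, for every $k$ and conditionally on $\ca F_k$, each of the $2E$ directed links has probability at least $q>0$ of delivering by time $k+B$ a message sent at iteration $k$ or later. Let $\pi(k)=\min_{i,j}(k-\varphi_{ij}(k))$. Then $\bP[d_t>nB\mid\ca F_{t+1}]\le\min\{1,2Ee^{-qn}\}$, and summing over $n\ge0$ gives Assumption~\ref{ass:delay} with
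\[
\bar\varphi=B\big(1+(1+\log 2E)/q\big).
\]
This covers independent losses with different rates below one on different links, and losses in Markovian bursts. It also covers deterministic switching in which every directed link is available once in every $B$ iterations. The available links need not be symmetric, nor form a connected graph, at any single time. \QEDopen
\end{example}

\subsection{Convergence}
Let $p_{\min}$ and $p_{\max}$ be the extreme activation probabilities, and $\kappa=p_{\max}/p_{\min}$. We choose the steps so that
\begin{subequations}\label{eq:steps}
\begin{gather}
\tau_i\le(\|A_i\|+\vartheta)^{-1},\qquad\delta\le(2\rho+\vartheta)^{-1},\qquad\varepsilon_i\le(\rho|\ca N_i|+\|A_i\|+\vartheta)^{-1},\label{eq:steps-a}\\
\vartheta>\frac1{2\chi}+(\kappa-1)\Big(\frac7\chi+\frac{6\|\Lambda\|^2}\alpha\Big).\label{eq:steps-b}
\end{gather}
\end{subequations}
For equal probabilities, these are exactly the conditions of~\cite[Th.~2]{cbgc}. We can now state the main result.

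\begin{theorem}\label{th:main}
Let~\eqref{eq:K} and~\eqref{eq:steps} hold. There are constants $\eta_0\in(0,1]$ and $C_0$, which depend only on $\ca G$, $K$ and its owners, $(p_i,\tau_i,\varepsilon_i)_{i\in\ca N}$, $\delta$, $\rho$, $\vartheta$, $\alpha$, $\ell$ and $\|\Lambda\|$, with the following property. If Assumptions~\ref{ass:act} and~\ref{ass:delay} hold and $0<\eta\le\eta_0/\bar\varphi$, then the sequence $(x(k))_{k\ge0}$ generated by Algorithm~\ref{alg} converges almost surely to the v-GNE. Moreover,
\begin{equation}\label{eq:rate}
\sum_{k=0}^\infty\bE\big[\|x(k)-x^*\|^2+\|V\lambda(k)\|^2\big]\le\frac{C_0W_0}\eta ,
\end{equation}
where $W_0$, the initial value of the function in~\eqref{eq:W}, depends neither on $\eta$ nor on the delays. \QEDopen
\end{theorem}
\begin{proof}
See~\ref{app:main}.
\end{proof}

For $\eta=\eta_0/\bar\varphi$, the mean square error averaged over the first $T$ iterations is therefore $\ca O(\bar\varphi/T)$. By Example~\ref{ex:loss}, AD-GEED and broadcast AD-GENO converge to the exact v-GNE over lossy and switching links.

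\begin{remark}[Idea of the proof]
Delays add to the usual Lyapunov inequality a term $\ip{\lambda_i-\lambda^*}{\xi}$, where $\xi$ is a combination of recent increments. Bounding it by the product of the norms is useless, because the dissipation does not control $\|\lambda_i-\lambda^*\|$. We use two structural facts instead. First, for each single agent, the inner product of $\lambda_i-\lambda^*$ with the input that the agent feeds to the network is bounded in absolute value by the dissipation, up to the delay errors. Second, the network mixes these inputs with scalar coefficients, whatever the delays are. Hence the components of the network variables along $\lambda_1-\lambda^*$ follow a stable linear system with summable inputs, and this controls the critical term. \QEDopen
\end{remark}

\begin{remark}[Scope]
The constant $\eta_0$ does not depend on the sets $\Omega_i$, on $b$, on the dimensions $n_i$ and $m$, on the small singular values of $A$, or on the initial condition. It involves the solution of a Lyapunov equation of order $3N-2$, and we neither optimize it nor give it in closed form. Compared with~\cite{cbgc}, we start from $x(0)\in\Omega$ and $\lambda(0)\ge0$, and for unequal probabilities we ask for a larger $\vartheta$. All the agents use the same relaxation, with no rescaling by $1/p_i$. \QEDopen
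\end{remark}

\section{Limits on the Relaxation Step}\label{sec:limits}
The range stated in~\cite[Th.~3,~4]{cbgc} for delays bounded by $\bar\varphi$ is
\begin{equation}\label{eq:old}
0<\eta<\frac{Np_{\min}}{2\bar\varphi\sqrt{p_{\min}}+1}\Big(2-\frac1{2\chi\vartheta}\Big).
\end{equation}
It depends on the game only through $\chi\vartheta$, whereas our $\eta_0$ depends on $\alpha$, $\ell$ and $\|\Lambda\|$ separately. The next result shows that some such dependence is unavoidable, and that so is the factor $1/\bar\varphi$.

\begin{theorem}\label{th:limits}
Let $N=2$ and $K=V$, and let one agent, drawn uniformly and independently, be active at each iteration. There is a countable set $\ca S\subset(0,1)$ such that, in each of the cases below, Standing Assumption~\ref{ass:game} and~\eqref{eq:steps} hold and yet, for Lebesgue-almost every initial condition, $x(k)$ almost surely does not converge to the v-GNE.
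\begin{enumerate}[(i)]
\item For every $\eta\in(0,1)\setminus\ca S$: a game, depending on $\eta$, with $\chi=1/2$ and $\vartheta=2$, and delays in $\{0,1\}$ that are functions of the past activations.
\item For one fixed game and fixed steps, every integer $\bar\varphi>64$ and every $\eta\in[64/\bar\varphi,1)\setminus\ca S$: deterministic delays bounded by $\bar\varphi$. \QEDopen
\end{enumerate}
\end{theorem}
\begin{proof}
See~\ref{app:limits}.
\end{proof}

\begin{remark}
In case (i), the range~\eqref{eq:old} contains $(0,0.62)$. No message is lost or reordered, so the example applies to both AD-GEED and AD-GENO. It does not contradict~\cite{arock}, because the two agents have different views. The mechanism is parametric resonance: the delay modulates the gain of a weakly damped primal--dual oscillation. For a different primal--dual method, oscillations caused by inconsistent multipliers were exhibited numerically in~\cite{hne}. \QEDopen
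\end{remark}

\section{Conclusion}\label{sec:conclusion}
In strongly monotone games, AD-GENO needs neither a common outdated state nor bounded delays. A constant relaxation, inversely proportional to the mean refresh time, is sufficient, and its order cannot be improved. If states are broadcast in place of increments, one auxiliary variable per node also suffices under packet losses and switching links. Two questions remain open: the best dependence of $\eta_0$ on the graph, and networks in which some links disappear forever.

\appendix

\section{Proof of Theorem~\ref{th:main}}\label{app:main}
The letter $C$ and the symbol $\ca O(\cdot)$ stand for constants that depend only on the quantities listed in the theorem. The same holds for the positive constants $c_0,c_1$ and for the threshold implied by ``$\eta$ small''. Since $\eta\le1$, we always have $x,\hat x^i\in\Omega$ and $\lambda\ge0$. For fixed $k$, the iterates and the views take finitely many values, so their functions are integrable. The argument $k$ is omitted where possible.

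\subsection{Preliminary estimates}
Let $\gamma=\delta\rho^2$ and $c=1+2\gamma$. By~\eqref{eq:steps-a}, we have $\gamma\le\min\{\rho/2,1/\vartheta\}$, $c\le2$ and $\varepsilon_i\le1/\vartheta$. We define $\tilde x_i$ and $\tilde\lambda_i$ by the formulas in Algorithm~\ref{alg} for all the agents, active or not; they are $\ca F_k$-measurable. Fix $\lambda^*$ as in~\eqref{eq:kkt} and let $s=(b-Ax^*)/N$, so that $s\ge0$ and $\ip{s}{\lambda^*}=0$. Put
\begin{gather*}
\bar x_i=x_i-x_i^*,\qquad\bar\lambda_i=\lambda_i-\lambda^*,\qquad\bar z_i=\rho(K^\top\sigma)_i+b_i-A_ix_i^*-s,\\
g_i=x_i-\tilde x_i,\qquad y_i=\lambda_i-\tilde\lambda_i,\qquad e=V\lambda,\qquad a=\lambda_1-\lambda^* .
\end{gather*}
Then $\sum_i\bar z_i=0$, $\|K\lambda\|\le\|e\|$ and $\|\lambda_i-\lambda_1\|\le C\|e\|$. The errors caused by the delays are
\[
\xi^x_i=F_i(\hat x^i)-F_i(x),\qquad\xi^\sigma_l=\big(K(\hat\lambda^{o(l)}-\lambda)\big)_l,\qquad\xi^\lambda_i=\big(\rho K^\top(\hat\sigma^i-\sigma)+cL(\hat\lambda^i-\lambda)\big)_i .
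\]
By~\eqref{eq:kkt} and the characterization of the projections,
\begin{align}
\tau_i^{-1}g_i&=F_i(x)-F_i(x^*)+A_i^\top\bar\lambda_i+u_i+\xi^x_i,\label{eq:g}\\
\varepsilon_i^{-1}y_i&=-A_i(\bar x_i-2g_i)+\bar z_i+c(L\lambda)_i+(\nu_i+s)+\xi^\lambda_i,\label{eq:y}
\end{align}
where $u_i\in\mathrm N_{\Omega_i}(\tilde x_i)-\mathrm N_{\Omega_i}(x_i^*)$, $\nu_i\le0$ and $\ip{\nu_i}{\tilde\lambda_i}=0$. We measure the dissipation by $D_k=R_k^2+M_k$, where
\[
R_k^2=\|\bar x\|^2+\|g\|^2+\|y\|^2+\|e\|^2,\qquad
M_k=\sum_i\Big(\ip{u_i}{\tilde x_i-x_i^*}+\ip{-\nu_i}{\lambda^*}+\tfrac12\ip{s}{\lambda_i+\tilde\lambda_i}\Big).
\]
Every inner product in $M_k$ is nonnegative. Hence, for all $i,j$,
\begin{equation}\label{eq:M}
\ip{\nu_i+s}{\tilde\lambda_i-\lambda^*}=\ip{-\nu_i}{\lambda^*}+\ip{s}{\tilde\lambda_i}\in[0,2M_k],\qquad\ip{s}{|\lambda_j-\tilde\lambda_i|}\le2M_k .
\end{equation}
To measure the effect of the delays, let $J_k=\{\pi(k),\dots,k-1\}$ and
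\begin{gather*}
\Delta_k=\|\varpi(k+1)-\varpi(k)\|,\qquad
\Theta_k=\sum_i|\ip{a(k)}{\lambda_i(k+1)-\lambda_i(k)}|+\sum_l|\ip{a(k)}{\sigma_l(k+1)-\sigma_l(k)}|,\\
U_k=\sum_{t\in J_k}\Delta_t,\qquad Z_k=U_k^2+\sum_{t\in J_k}(\Theta_t+\eta M_t).
\end{gather*}
Note that $D_k$, $U_k$ and $Z_k$ are $\ca F_k$-measurable. The first lemma adapts the classical proof of Hardy's inequality. It is the only place where the bound $\bar\varphi$ of Assumption~\ref{ass:delay} is used.

\begin{lemma}\label{lem:window}
Let $v_t\ge0$ be bounded and $\ca F_{t+1}$-measurable for each $t$, and let $S_k=\sum_{t\in J_k}v_t$. Then, for every $T$,
\[
\sum_{k\le T}\bE S_k\le\bar\varphi\sum_{t\le T}\bE v_t,\qquad\sum_{k\le T}\bE S_k^2\le9\bar\varphi^2\sum_{t\le T}\bE v_t^2 .
\]
\end{lemma}
\begin{proof}
An index $t$ belongs to exactly $d_t$ of the sets $J_k$, so conditioning on $\ca F_{t+1}$ gives the first bound. If $t\in J_k$, the elements of $J_k$ smaller than $t$ belong to $J_t$, because $\pi(t)\le\pi(k)$. Therefore $S_k^2\le\sum_{t\in J_k}v_t(v_t+2S_t)$. Let $X^2=\sum_{k\le T}\bE S_k^2$ and $Y^2=\sum_{t\le T}\bE v_t^2$. The first bound applied to $v_t(v_t+2S_t)$, together with the Cauchy--Schwarz inequality, gives $X^2\le\bar\varphi(Y^2+2XY)$. Since $\bar\varphi\ge1$, this implies $X\le3\bar\varphi Y$.
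\end{proof}

\begin{lemma}\label{lem:path}
On every sample path, and for all $k$, $i$ and $l$:
\begin{enumerate}[(i)]
\item $\|\xi^x_i\|+\|\xi^\sigma_l\|+\|\xi^\lambda_i\|\le CU_k$ and $\Delta_k\le C\eta(R_k+U_k)$;
\item $|\ip{a}{\xi^\lambda_i}|+|\ip{a}{\xi^\sigma_l}|+\ip{s}{|\xi^\sigma_l|}\le CZ_k$;
\item $|\bar z_i|\le Ns+h$ and $|\nu_i+s|\le Ns+2h$, for some $h\in\bR^m_{\ge0}$ with $\|h\|\le C(R_k+U_k)$;
\item $|\ip{a}{A_i(\tilde x_i-x_i^*)}|+|\ip{a}{\nu_i+s}|\le C(D_k+Z_k)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By~\eqref{eq:view}, each $\varpi_j-\hat\varpi^i_j$ is a sum of increments of $\varpi_j$ at times in $J_k$. This gives the first bound. The second follows from the update rule, since $\tilde\sigma_l-\sigma_l=\delta\rho((K\lambda)_l+\xi_l^\sigma)$.

(ii) The vectors $\xi^\lambda_i$ and $\xi^\sigma_l$ are linear combinations, with scalar coefficients bounded by $C$, of the increments of the $\lambda_j$'s and $\sigma_{l'}$'s at times $t\in J_k$. For such an increment $v$ we have $|\ip{a(k)}{v}|\le\Theta_t+U_k\Delta_t$, because $\|a(k)-a(t)\|\le U_k$. Only increments of multipliers enter $\xi^\sigma_l$, and these satisfy $\ip{s}{|v|}\le2\eta M_t$ by~\eqref{eq:M}. Summing over $t\in J_k$ proves the claim.

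(iii) By~\eqref{eq:y},
\begin{equation}\label{eq:h}
\bar z_i+s=h_i-\nu_i,\qquad h_i\coloneqq\varepsilon_i^{-1}y_i+A_i(\bar x_i-2g_i)-c(L\lambda)_i-\xi^\lambda_i .
\end{equation}
Take $h=\sum_j|h_j|$. Since $\nu_i\le0$, we have $\bar z_i\ge-s-|h_i|$. Hence also $\bar z_i=-\sum_{j\ne i}\bar z_j\le(N-1)s+h$. Finally, $\nu_i+s=h_i-\bar z_i$.

(iv) Multiplying~\eqref{eq:g} by $\tilde x_i-x_i^*=\bar x_i-g_i$ gives $|\ip{\bar\lambda_i}{A_i(\tilde x_i-x_i^*)}|\le M_k+CR_k(R_k+U_k)$. Replacing $\bar\lambda_i$ by $a$ changes the left side by at most $CR_k^2$. Next, write $a=(\tilde\lambda_i-\lambda^*)+(\lambda_1-\tilde\lambda_i)$, where $\|\lambda_1-\tilde\lambda_i\|\le CR_k$. By~\eqref{eq:M} and (iii),
\[
|\ip{a}{\nu_i+s}|\le2M_k+\ip{|\lambda_1-\tilde\lambda_i|}{Ns+2h}\le(2+2N)M_k+CR_k(R_k+U_k).\qedhere
\]
\end{proof}

\subsection{A Lyapunov function}
Let $Q_i(v,w)=\tau_i^{-1}\|v\|^2-2\ip{A_iv}{w}+\varepsilon_i^{-1}\|w\|^2$. From~\eqref{eq:steps-a}, $\|Vw\|^2\le2\sum_i|\ca N_i|\|w_i\|^2$ and $\gamma\le\rho/2$, we get
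\begin{equation}\label{eq:Q}
\textstyle\sum_iQ_i(v_i,w_i)\ge\vartheta(\|v\|^2+\|w\|^2)+\gamma\|Vw\|^2 .
\end{equation}
Let $P=\diag((p_{o(l)})_l)$ and $G=K^\top PK$. Then $\ker G=\mathrm{span}(\1)$ and $G\preceq p_{\max}L$. Define
\begin{equation}\label{eq:W}
W_k=\sum_i\frac{Q_i(\bar x_i,\bar\lambda_i)}{2p_i}+\frac{\ip{\bar z}{G^\dagger\bar z}}{2\gamma}+\frac{\ip{\bar z}{\bar\lambda}}{p_{\min}}+\sum_i\Big(\frac1{p_{\min}}-\frac1{2p_i}\Big)\ip{s}{\lambda_i}.
\end{equation}
The quadratic part is a reweighted form of the preconditioned norm used in~\cite{yp-sync,cbgc}.

\begin{lemma}\label{lem:descent}
We have $\|\bar x\|^2+\|\bar z\|^2+\|\bar\lambda\|^2\le CW_k$. Moreover, for $\eta$ small,
\[
\bE[W_{k+1}\mid\ca F_k]\le W_k-c_0\eta D_k+C\eta Z_k .
\]
\end{lemma}
\begin{proof}
Call the first two terms of~\eqref{eq:W} $X^2/2$ and $Y^2/2$. By~\eqref{eq:Q}, $p_{\max}X^2\ge(\chi\vartheta+\gamma)\|e\|^2$. Since $\bar z$ lies in the range of $G$,
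\[
\frac{|\ip{\bar z}{\bar\lambda}|}{p_{\min}}\le\frac{\sqrt{\gamma p_{\max}}}{p_{\min}}\,Y\|e\|\le\Big(\frac{\gamma\kappa^2}{\chi\vartheta+\gamma}\Big)^{1/2}XY .
\]
The factor in front of $XY$ is smaller than one. Indeed, $\gamma\le1/(\chi\vartheta)$ and, by~\eqref{eq:steps-b}, $(\chi\vartheta)^2>(\frac12+7(\kappa-1))^2>\kappa^2-1$. The last sum in~\eqref{eq:W} is nonnegative, so the first claim follows.

Given $\ca F_k$, the mean increments of $x_i$, $\lambda_i$ and $\bar z$ are $-\eta p_ig_i$, $-\eta p_iy_i$ and $\eta\gamma(G\lambda+K^\top P\xi^\sigma)$. The function~\eqref{eq:W} is a polynomial of degree two. Hence, by Lemma~\ref{lem:path}(i),
\begin{equation}\label{eq:taylor}
\bE[W_{k+1}\mid\ca F_k]\le W_k-\eta\Gamma+C\eta^2(R_k^2+U_k^2),
\end{equation}
where, with $\kappa_i=p_i/p_{\min}\in[1,\kappa]$,
\begin{align*}
\Gamma={}&\sum_i\Big(\ip{\bar x_i}{\tau_i^{-1}g_i-A_i^\top y_i}+\ip{\bar\lambda_i}{\varepsilon_i^{-1}y_i-A_ig_i}\Big)-\ip{\bar z}{\bar\lambda}-\frac\gamma{p_{\min}}\ip{\lambda}{G\lambda}\\
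&+\sum_i\Big(\kappa_i\ip{\bar z_i}{y_i}+(\kappa_i-\tfrac12)\ip{s}{y_i}\Big)-\Big\langle KG^\dagger\bar z+\frac\gamma{p_{\min}}K\lambda,\,P\xi^\sigma\Big\rangle .
\end{align*}
Equations~\eqref{eq:g} and~\eqref{eq:y} can be written as
\begin{align*}
\tau_i^{-1}g_i-A_i^\top y_i&=F_i(x)-F_i(x^*)+A_i^\top(\bar\lambda_i-y_i)+u_i+\xi^x_i,\\
\varepsilon_i^{-1}y_i-A_ig_i&=-A_i(\bar x_i-g_i)+\bar z_i+c(L\lambda)_i+(\nu_i+s)+\xi^\lambda_i .
\end{align*}
In the first sum of $\Gamma$, split $(\bar x_i,\bar\lambda_i)=(g_i,y_i)+(\bar x_i-g_i,\bar\lambda_i-y_i)$. The first part gives $Q_i(g_i,y_i)$. In the second part we substitute the two identities above, and the terms containing $A_i$ cancel. Using the equality in~\eqref{eq:M}, we obtain $\Gamma=M_k+\Gamma_1+\Gamma_2+\Gamma_3$, with
\begin{align*}
\Gamma_1&=\sum_iQ_i(g_i,y_i)+\ip{\bar x-g}{F(x)-F(x^*)}+c\ip{e-Vy}{e}-\frac\gamma{p_{\min}}\ip{\lambda}{G\lambda},\\
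\Gamma_2&=\sum_i(\kappa_i-1)\ip{\bar z_i+s+\xi_i^\lambda}{y_i},\\
\Gamma_3&=\ip{\bar x-g}{\xi^x}+\sum_i\ip{\bar\lambda_i-\kappa_iy_i}{\xi^\lambda_i}-\Big\langle KG^\dagger\bar z+\frac\gamma{p_{\min}}K\lambda,\,P\xi^\sigma\Big\rangle .
\end{align*}
We bound these three terms in turn. By~\eqref{eq:Q}, $\ip{\lambda}{G\lambda}\le p_{\max}\|e\|^2$ and Young's inequality,
\begin{align*}
\Gamma_1&\ge\vartheta(\|g\|^2+\|y\|^2)+\alpha\|\bar x\|^2-\ell\|\bar x\|\|g\|+\gamma\|e-Vy\|^2+\ip{e-Vy}{e}-(\kappa-1)\gamma\|e\|^2\\
&\ge\Big(\vartheta-\frac1{2\chi}\Big)(\|g\|^2+\|y\|^2)+\frac\alpha2\|\bar x\|^2+\Big(\frac12-\frac{\kappa-1}\vartheta\Big)\|e\|^2 .
\end{align*}
For $\Gamma_2$ we use~\eqref{eq:h}, the inequality $\ip{-\nu_i}{y_i}=\ip{-\nu_i}{\lambda_i}\ge0$, and $\varepsilon_i^{-1}\|y_i\|^2+\ip{v}{y_i}\ge-\|v\|^2/(4\vartheta)$. They give
\[
\Gamma_2\ge-\frac{\kappa-1}{4\vartheta}\|\Lambda(\bar x-2g)-cL\lambda\|^2\ge-\frac{3(\kappa-1)}\vartheta\Big(\frac{\|\Lambda\|^2}4\|\bar x\|^2+\|\Lambda\|^2\|g\|^2+\frac1\chi\|e\|^2\Big).
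\]
In the resulting bound for $\Gamma_1+\Gamma_2$, the coefficients of $\|\bar x\|^2$, $\|g\|^2$, $\|y\|^2$ and $\|e\|^2$ are
\[
\frac\alpha2-\frac{3(\kappa-1)\|\Lambda\|^2}{4\vartheta},\qquad\vartheta-\frac1{2\chi}-\frac{3(\kappa-1)\|\Lambda\|^2}\vartheta,\qquad\vartheta-\frac1{2\chi},\qquad\frac12-\frac{(\kappa-1)(1+3/\chi)}\vartheta .
\]
All four are positive by~\eqref{eq:steps-b}, since $1/\vartheta<2\chi\le2/\alpha$ and $1+3/\chi\le7/(2\chi)$.

In $\Gamma_3$, write $\bar\lambda_i=a+(\lambda_i-\lambda_1)$, and note that $\ip{KG^\dagger\bar z}{P\xi^\sigma}$ is a fixed linear combination of the numbers $\ip{\bar z_i}{\xi^\sigma_l}$. Lemma~\ref{lem:path}(i)--(iii) then gives $|\Gamma_3|\le C(R_kU_k+Z_k)$. Since $U_k^2\le Z_k$, Young's inequality yields $\Gamma\ge2c_0D_k-CZ_k$ for some $c_0>0$. Substituting this in~\eqref{eq:taylor} proves the second claim.
\end{proof}

\subsection{The network variables along the multiplier error}
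It remains to control $\Theta_k$. This is the main step of the proof.

\begin{lemma}\label{lem:proj}
For $\eta$ small and every $T$, \ $\sum_{k\le T}\bE\Theta_k\le CW_0+C\eta\sum_{k\le T}\bE[D_k+Z_k]$.
\end{lemma}
\begin{proof}
Define $\zeta=(\zeta^x,\zeta^z,\zeta^\lambda)$ by
\[
\zeta^x_i=\ip{a}{A_i\bar x_i},\qquad\zeta^z_i=\ip{a}{\bar z_i},\qquad\zeta^\lambda_i=\ip{a}{\lambda_i-\lambda_1}.
\]
It belongs to the space $\ca Z=\{\zeta\in\bR^{3N}:\1^\top\zeta^z=0,\ \zeta^\lambda_1=0\}$, and $\|\zeta(0)\|\le CW_0$ by Lemma~\ref{lem:descent}. We have $g_i=\bar x_i-(\tilde x_i-x_i^*)$ and $\bar x_i-2g_i=2(\tilde x_i-x_i^*)-\bar x_i$. Thus~\eqref{eq:y} and Lemma~\ref{lem:path}(ii),~(iv) give
\begin{equation}\label{eq:projected}
\begin{aligned}
\ip{a}{A_ig_i}&=\zeta^x_i+\ca O(D_k+Z_k),\\
\ip{a}{\tilde\sigma_l-\sigma_l}&=\delta\rho(K\zeta^\lambda)_l+\ca O(Z_k),\\
\ip{a}{y_i}&=\varepsilon_i(\zeta^x+\zeta^z+cL\zeta^\lambda)_i+\ca O(D_k+Z_k).
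\end{aligned}
\end{equation}
In particular,
\begin{equation}\label{eq:Theta}
\Theta_k\le C\eta\big(\|\zeta(k)\|+D_k+Z_k\big).
\end{equation}

Each entry of $\zeta(k+1)$ has the form $\ip{a(k+1)}{v(k+1)}$, where $v$ is one of $A_i\bar x_i$, $\bar z_i$, $\lambda_i-\lambda_1$. By Lemma~\ref{lem:path}(i),~(iii), $|v(k+1)|\le Ns+h'$ with $\|h'\|\le C(R_k+U_k)$. Moreover, $|a(k+1)-a(k)|\le\eta|y_1|$. By~\eqref{eq:M}, replacing $a(k+1)$ by $a(k)$ therefore changes the entry by $\ca O(\eta(D_k+Z_k))$. Together with~\eqref{eq:projected}, this shows that
\begin{equation}\label{eq:zeta}
\zeta(k+1)=\Big(I+\eta\sum_{i\in\ca I_k}B_i\Big)\zeta(k)+\ca O\big(\eta(D_k+Z_k)\big).
\end{equation}
Here the linear maps $B_i:\ca Z\to\ca Z$ are
\[
B_i\zeta=\big(-E_i\zeta^x,\ \ \gamma K^\top H_iK\zeta^\lambda,\ \ -\varepsilon_i\Pi E_i(\zeta^x+\zeta^z+cL\zeta^\lambda)\big),
\]
where $E_i$ is the projector on the $i$-th coordinate, $H_i$ is the projector on the rows owned by $i$, and $\Pi v=v-v_1\1$.

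We claim that $B=\sum_ip_iB_i$ is Hurwitz. It is block triangular, and the block of $\zeta^x$ is $-\diag((p_i)_i)$. For $\zeta^x=0$, the solutions of $\dot\zeta=B\zeta$ are $(0,\zeta^z,\Pi v)$, where
\[
\dot\zeta^z=\gamma Gv,\qquad\dot v_i=-p_i\varepsilon_i(\zeta^z+cLv)_i,\qquad\1^\top\zeta^z=0 .
\]
Along this system, the positive definite function $\sum_iv_i^2/(p_i\varepsilon_i)+\ip{\zeta^z}{G^\dagger\zeta^z}/\gamma$ has derivative $-2c\ip{v}{Lv}$. On a trajectory with $Lv\equiv0$, the vector $\dot v$ is a multiple of $\1$, so $p_i\varepsilon_i\zeta^z_i$ does not depend on $i$. Since $\1^\top\zeta^z=0$, this forces $\zeta^z=0$. By LaSalle's principle, $(\zeta^z,\Pi v)\to0$, which proves the claim.

Let $S\succ0$ solve $B^\top S+SB=-I$ on $\ca Z$, and let $\|\zeta\|_S^2=\ip{\zeta}{S\zeta}$. For $\eta$ small,
\[
\bE\Big[\Big\|\Big(I+\eta\sum_{i\in\ca I_k}B_i\Big)\zeta(k)\Big\|_S^2\,\Big|\,\ca F_k\Big]\le\|\zeta(k)\|_S^2-(\eta-C\eta^2)\|\zeta(k)\|^2\le(1-c_1\eta)^2\|\zeta(k)\|_S^2 .
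\]
By Jensen's inequality and~\eqref{eq:zeta},
\[
\bE\|\zeta(k+1)\|_S\le(1-c_1\eta)\,\bE\|\zeta(k)\|_S+C\eta\,\bE[D_k+Z_k].
\]
Summing over $k\le T$ gives $\eta\sum_{k\le T}\bE\|\zeta(k)\|\le CW_0+C\eta\sum_{k\le T}\bE[D_k+Z_k]$, and~\eqref{eq:Theta} concludes the proof.
\end{proof}

\subsection{Conclusion of the proof}
Fix $T$, and let $\mathsf D=\sum_{k\le T}\bE D_k$ and $\mathsf Z=\sum_{k\le T}\bE Z_k$. Let $\eta\bar\varphi\le\eta_0\le1$, with $\eta_0$ small enough for Lemmas~\ref{lem:descent} and~\ref{lem:proj} to apply. We use Lemma~\ref{lem:window} with $v_t=\Delta_t$ and with $v_t=\Theta_t+\eta M_t$. By Lemma~\ref{lem:path}(i) and Lemma~\ref{lem:proj},
\[
\mathsf Z\le C\bar\varphi^2\eta^2(\mathsf D+\mathsf Z)+C\bar\varphi\big(W_0+\eta(\mathsf D+\mathsf Z)\big).
\]
Summing the inequality of Lemma~\ref{lem:descent} and using $W_{T+1}\ge0$ gives a second relation. Thus, for a constant $C_1$ that does not depend on $\eta_0$,
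\[
\eta\mathsf Z\le C_1\eta_0\,(W_0+\eta\mathsf D+\eta\mathsf Z),\qquad\eta\mathsf D\le C_1(W_0+\eta\mathsf Z).
\]
These imply $\eta\mathsf Z\le C_1(1+C_1)\eta_0(W_0+\eta\mathsf Z)$. If also $\eta_0\le1/(2C_1(1+C_1))$, then $\eta\mathsf Z\le W_0$, and hence $\eta\mathsf D\le2C_1W_0$. Letting $T\to\infty$ proves~\eqref{eq:rate}. In particular, $\sum_k\|x(k)-x^*\|^2$ is almost surely finite, so $x(k)\to x^*$ almost surely. \QED

\section{Proof of Theorem~\ref{th:limits}}\label{app:limits}
The symbols introduced below are local to this appendix. We first show how to pass from linear instability to non-convergence of the projected iteration.

\begin{lemma}\label{lem:transfer}
Consider a finite family of maps of $\bR^d$. Suppose that each map is piecewise affine with finitely many pieces, all invertible, and is linear near the origin. Let $(T_k)_{k\ge0}$ be a random sequence from this family, and let $M_k$ be the matrix of $T_k$ near the origin. If the products $M_k\cdots M_0$ are almost surely unbounded then, for almost every $v$, the orbit $T_k\circ\dots\circ T_0(v)$ almost surely does not converge to $0$.
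\end{lemma}
\begin{proof}
Fix a realization with unbounded products. For every $n$, the vectors $w$ for which $(M_k\cdots M_nw)_{k\ge n}$ is bounded form a proper subspace. If an orbit converges to $0$ then, for some $n$, its value after $n$ steps lies in the $n$-th of these subspaces. Preimages of null sets under the $T_k$ are null, so the initial points of such orbits form a null set. Fubini's theorem concludes the proof.
\end{proof}

In both examples $n_i=m=1$, $\Omega_i=[-1,1]$, $V=[1,\,-1]$, agent $1$ owns the edge, $\rho=1$, and the costs are quadratic. Over a period at whose start all the views are current, the iteration is a piecewise affine map. It has one piece for each choice of the active agents, the delays and the saturated projections. The determinant of each piece is a polynomial in $\eta$ that equals $1$ at $\eta=0$. We use countably many games and periods, and we let $\ca S$ be the set of the roots in $(0,1)$ of all these polynomials.

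\subsection{Proof of (i)}
Fix $\eta\in(0,1)\setminus\ca S$. Let $\omega$ be the reciprocal of a large integer, to be chosen later, and let
\[
f_1=\tfrac12\omega^2x_1^2-\omega x_1,\qquad f_2=\tfrac12\omega^2x_2^2,\qquad A_1=\omega,\qquad A_2=b_1=b_2=0 .
\]
Then $\alpha=\ell=\omega^2$, $\chi=1/2$, $x^*=0$ and $\lambda^*=1$. The steps $\tau_i=\varepsilon_i=1/4$ and $\delta=1/12$ satisfy~\eqref{eq:steps} with $\vartheta=2$. The initialization $\sigma(0)=0$ used in~\cite{cbgc} is no restriction: starting from $\sigma(0)=\sigma_0$ is equivalent to starting from $0$ with $(b_1,b_2)=(\sigma_0,-\sigma_0)$, which is the same game.

We group the iterations in pairs $(2k,2k+1)$ and give each pair a mode $j\in\{0,1\}$. All the delays are zero, except that $\varphi_{12}(2k+1)=j$. The mode matters only when the pair activates agent $2$ and then agent $1$. The variable $x_2$ is decoupled and is ignored. Below, constants may depend on $\eta$ but not on $\omega$, and they depend on $n$ only where indicated.

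\smallskip\noindent\emph{Step 1: the linear regime.}
Put $x=x_1$, $l_i=\lambda_i-1$ and $w=\sigma+\frac76(l_1-l_2)$. Let $\hat w$ be $w$ computed with the value of $l_2$ seen by agent $1$. Let $\beta_1=7\eta/24$ and $\beta_2=\eta/14$, so that $3\beta_2<\beta_1<1/2$. Near the equilibrium, an update of agent $1$ reads
\begin{equation}\label{eq:lin}
\begin{aligned}
x^+&=x-\tfrac\eta4\omega(l_1+\omega x),&\qquad l_1^+&=l_1+\tfrac\eta4(u-\hat w),\\
\sigma^+&=\sigma+\beta_2(\hat w-\sigma),& w^+&=w+\beta_1(u-\hat w)+\beta_2(\hat w-\sigma),
\end{aligned}
\end{equation}
where $u=\omega x-\frac12\omega^2(l_1+\omega x)$. An update of agent $2$ reads $l_2^+=l_2+\frac\eta4w$, that is, $w^+=(1-\beta_1)w$. In Steps 2--4 we follow the orbit of this linear system that starts from $(x,l_1,\sigma,w)=(1,0,0,0)$, and we choose the modes so as to make it unbounded.

\smallskip\noindent\emph{Step 2: an invariant cone.}
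Let $r=\|(x,l_1)\|$, $v=(\sigma,w)$ and $\|v\|_\diamond=\max\{|\sigma|,2|w|\}$. An update of agent $2$ leaves $r$ unchanged and does not increase $\|v\|_\diamond$. If $u=0$, an undelayed update of agent $1$ contracts $\|v\|_\diamond$ by the factor $\varrho=\max\{1-\beta_2/2,\ 1-\beta_1+3\beta_2\}<1$. So does the delayed pair $(2,1)$, which maps $v$ to $\big((1-\beta_2)\sigma+\beta_2w,\ (1-2\beta_1+\beta_2)w-\beta_2\sigma\big)$. Hence, over any pair in which agent $1$ is active,
\[
\|v^+\|_\diamond\le\varrho\|v\|_\diamond+C\omega(r+\|v\|_\diamond),\qquad|r^+-r|\le C(\|v\|_\diamond+\omega r).
\]
By induction, for small $\omega$ we have $r>0$ and $\|v\|_\diamond\le\frac{2C}{1-\varrho}\,\omega r$ at the start of every pair.

\smallskip\noindent\emph{Step 3: the delay changes the gain from $u$ to $l_1$.}
Keep $u$ and the mode $j$ constant. From pair to pair, the mean of $v$ follows an affine recursion with contraction factor at most $(1+3\varrho)/4<1$. It therefore converges geometrically to a point $u\,(\sigma_*,w_*)$, which depends on $j$. Consequently, the mean increment of $l_1$ over $n$ pairs is $nq_ju+\ca O(\|v\|_\diamond+|u|)$ for some gain $q_j$, where $v$ is the initial value.

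To compare $q_0$ and $q_1$, take $u=1$ and start from the mean $(\sigma_*,w_*)$. The means of $\sigma$ and $w$ do not change over a pair, so $l_1$ and $l_2$ both have mean increment $q_j$. The active agent is independent of the current $w$, so the terms $\mp\frac\eta4w$ cancel in the mean increment of $l_1+l_2$. The difference $\hat w-w$ matters only in the delayed pair $(2,1)$, where it equals $\beta_1$ times the initial $w$. Thus
\[
2q_j=\tfrac\eta4\big(1-\tfrac14\,j\beta_1w_*\big),\qquad\text{and in particular}\quad q_0=\eta/8 .
\]
Suppose that $q_1=q_0$, so that $w_*=0$ in mode $1$. After the first iteration of the pair, the means of $w$ and $\sigma$ are then $w'=(\beta_1-\beta_2\sigma_*)/2$ and $(1-\beta_2/2)\sigma_*$, and the mean of $\hat w$ is also $w'$. The mean increment of $l_2$ over the pair is $\eta w'/8$. Hence $w'=1$, which gives $\sigma_*<0$. But then the mean increment of $\sigma$ over the pair is $\frac{\beta_2}2\big(1-(2-\beta_2/2)\sigma_*\big)>0$, a contradiction. Therefore $q_1\ne q_0$.

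\smallskip\noindent\emph{Step 4: resonance.}
Keep the mode $j$ constant over a block of $n$ pairs. By Step 2, the point $(x,l_1)$ moves by $\ca O_n(\omega r)$ during the block, and $u$ differs from the initial value of $\omega x$ by $\ca O_n(\omega^2r)$. By~\eqref{eq:lin} and Step 3, the conditional mean increment of $(x,l_1)$ over the block is
\begin{equation}\label{eq:avg}
n\omega X_j(x,l_1)+\ca O(\omega r)+\ca O_n(\omega^2r),\qquad X_j(x,l)\coloneqq(-\eta l/4,\ q_jx).
\end{equation}
The vector field $X_0$ conserves $x^2+2l^2$, and it increases the polar angle $\phi$ of $(x,\sqrt2\,l)$ at a constant rate. Along $X_1$, the derivative of $\log(x^2+2l^2)$ is $4(q_1-q_0)xl/(x^2+2l^2)$, which is positive on some nondegenerate closed arc of angles. Take a smooth $2\pi$-periodic function $\psi$ with $\psi'>0$ outside the interior of this arc. For small $\iota>0$, the function $H=\log(x^2+2l^2)+\iota\psi(\phi)$ satisfies
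\[
\max_{j\in\{0,1\}}\ip{\nabla H}{X_j}\ge h_0>0\qquad\text{on }\bR^2\setminus\{0\}.
\]
Its gradient and Hessian are homogeneous of degrees $-1$ and $-2$.

At the start of each block, choose a mode that attains this maximum. By~\eqref{eq:avg} and Taylor's formula, the increment of $H$ over the block is bounded, and its conditional mean is at least $\omega(nh_0-C)-C_n\omega^2$. This is positive if we take first $n$ large and then $\omega$ small. By the strong law of large numbers for bounded martingale differences, $H\to\infty$ almost surely, so the linear orbit is unbounded. The modes so defined are functions of the past activations only.

\smallskip\noindent\emph{Step 5: the projected iteration.}
Run Algorithm~\ref{alg} with these modes. By Lemma~\ref{lem:transfer}, for almost every initial condition, $(x,\sigma,l_1,l_2)$ almost surely does not converge to $0$. It remains to show that $x\to0$ would force this convergence, on the almost sure event that both agents are active infinitely often.

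Suppose that $x\to0$. Along the updates of agent $1$, we have $\tilde x_1=x+(x^+-x)/\eta\to0$. So the primal projection is eventually inactive, and the first equation in~\eqref{eq:lin} gives $l_1\to0$. In the same way $\tilde\lambda_1\to1$, the dual projection of agent $1$ is eventually inactive, and the second equation gives $\hat w\to0$ along these updates. The third equation then gives $\sigma\to0$. Finally, the projection is nonexpansive, so each update of agent $2$ satisfies $|l_2^+|\le(1-\beta_1)|l_2|+\frac\eta4|\sigma+\frac76l_1|$. Hence $l_2\to0$. \QED

\subsection{Proof of (ii)}
Let $f_1=\frac12x_1^2+2x_1x_2$, $f_2=\frac12x_2^2-2x_1x_2$, $A_i=0$ and $b_i=1$. Then $x^*=0$, $\alpha=1$, $\ell^2=5$ and $\chi=1/5$, and the strategies do not depend on the multipliers. The steps $\tau_i=1/4$, $\varepsilon_i=1/5$ and $\delta=1/6$ satisfy~\eqref{eq:steps} with $\vartheta=4$. Let $\varphi_{12}(k)=\varphi_{21}(k)=k\bmod\bar\varphi$.

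Suppose that agent $i$ is active $m_i$ times in a period of length $\bar\varphi$, and let $\theta_i=(1-\eta/4)^{m_i}$. Near the origin, the period acts on $(x_1,x_2)$ by the matrix
\[
M=\begin{bmatrix}\theta_1&-2(1-\theta_1)\\2(1-\theta_2)&\theta_2\end{bmatrix},\qquad\det M=\theta_1\theta_2+4(1-\theta_1)(1-\theta_2).
\]
We always have $\det M\ge(3/4)^{\bar\varphi}\ge e^{-\bar\varphi}$. If $m_1,m_2\ge\bar\varphi/4$, then $\theta_i\le e^{-\eta\bar\varphi/16}\le e^{-4}$, and so $\log\det M\ge1$. By Hoeffding's inequality, this event fails with probability at most $2e^{-\bar\varphi/8}$. Thus, for $\bar\varphi>64$,
\[
\bE\log\det M\ge1-2(1+\bar\varphi)e^{-\bar\varphi/8}>0 .
\]
The matrices of different periods are independent and identically distributed. By the strong law of large numbers, the determinants of their products tend to infinity almost surely, and Lemma~\ref{lem:transfer} applies. \QED

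\begin{thebibliography}{99}
\bibitem{yp-sync} P.~Yi, L.~Pavel, An operator splitting approach for distributed generalized Nash equilibria computation, Automatica 102 (2019) 111--121.
\bibitem{yp-async} P.~Yi, L.~Pavel, Asynchronous distributed algorithms for seeking generalized Nash equilibria under full and partial-decision information, IEEE Trans. Cybern. 50 (2020); arXiv:1801.02967.
\bibitem{cbgc} C.~Cenedese, G.~Belgioioso, S.~Grammatico, M.~Cao, An asynchronous distributed and scalable generalized Nash equilibrium seeking algorithm for strongly monotone games, arXiv:2005.03507 (2020).
\bibitem{li} H.~Li, L.~Ran, L.~Zheng, Z.~Li, J.~Hu, J.~Li, T.~Huang, Distributed generalized Nash equilibria seeking algorithms involving synchronous and asynchronous schemes, arXiv:2402.03669 (2024).
\bibitem{arock} Z.~Peng, Y.~Xu, M.~Yan, W.~Yin, ARock: an algorithmic framework for asynchronous parallel coordinate updates, SIAM J. Sci. Comput. 38 (2016) A2851--A2879.
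\bibitem{hy} R.~Hannah, W.~Yin, On unbounded delays in asynchronous parallel fixed-point algorithms, J. Sci. Comput. 76 (2018); arXiv:1609.04746.
\bibitem{fj} H.~R.~Feyzmahdavian, M.~Johansson, Asynchronous iterations in optimization: new sequence results and sharper algorithmic guarantees, J. Mach. Learn. Res. 24 (158) (2023) 1--75.
\bibitem{bt} D.~P.~Bertsekas, J.~N.~Tsitsiklis, Parallel and Distributed Computation: Numerical Methods, Prentice Hall, 1989.
\bibitem{shy} T.~Sun, R.~Hannah, W.~Yin, Asynchronous coordinate descent under more realistic assumptions, in: Advances in Neural Information Processing Systems 30, 2017.
\bibitem{tss} Y.~Tian, Y.~Sun, G.~Scutari, Achieving linear convergence in distributed asynchronous multiagent optimization, IEEE Trans. Autom. Control 65 (2020).
\bibitem{bag} M.~Bianchi, W.~Ananduta, S.~Grammatico, The distributed dual ascent algorithm is robust to asynchrony, arXiv:2105.01372 (2021).
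\bibitem{bcst} N.~Bastianello, R.~Carli, L.~Schenato, M.~Todescato, Asynchronous distributed optimization over lossy networks via relaxed ADMM: stability and linear convergence, IEEE Trans. Autom. Control 66 (2021).
\bibitem{ce} P.~L.~Combettes, J.~Eckstein, Asynchronous block-iterative primal-dual decomposition methods for monotone inclusions, Math. Program. 168 (2018); arXiv:1507.03291.
\bibitem{zf} M.~Zhu, E.~Frazzoli, Distributed robust adaptive equilibrium computation for generalized convex games, Automatica 63 (2016); arXiv:1507.01530.
\bibitem{bng} G.~Belgioioso, A.~Nedi\'c, S.~Grammatico, Distributed generalized Nash equilibrium seeking in aggregative games on time-varying networks, IEEE Trans. Autom. Control 66 (2021); arXiv:1907.00191.
\bibitem{ffp} F.~Facchinei, A.~Fischer, V.~Piccialli, On generalized Nash games and variational inequalities, Oper. Res. Lett. 35 (2007) 159--164.
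\bibitem{fp} F.~Facchinei, J.-S.~Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, 2003.
\bibitem{we} J.~Wang, N.~Elia, Control approach to distributed optimization, in: 48th Annual Allerton Conference on Communication, Control, and Computing, 2010.
\bibitem{hne} M.~T.~Hale, A.~Nedi\'c, M.~Egerstedt, Asynchronous multiagent primal-dual optimization, IEEE Trans. Autom. Control 62 (2017); arXiv:1606.01993.
\end{thebibliography}

\end{document}
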